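# Deciding Equivalence of Register Automata with Order and Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic register automata (DRAs) store data values and compare them with later inputs. If they can also compute with the values they compare, they simulate counter machines. We show that *well-typedness*, the condition behind canonical DRAs over ordered domains, makes equivalence decidable even under arbitrary polynomial arithmetic. Our automata update their registers by polynomials and test whether the input lies in intervals with polynomial endpoints. Over the reals, the rationals and the integers, equivalence of well-typed configurations is defined by a computable system of polynomial equations, with no inequalities. The equivalence problem is Ackermann-complete, whereas inclusion is undecidable. Over the reals we also obtain canonical automata with the fewest registers, given a semialgebraic description of the reachable configurations. Finally, for well-typed DRAs without arithmetic, we solve language equivalence, memorability and minimization in polynomial time. The previous upper bound for the first two problems was PSPACE.

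## 1 Introduction

In active automata learning [1], a learner proposes automata and a teacher either accepts them or supplies counterexamples. Two properties of finite automata support this scheme. Each language has a canonical automaton to which the learner can converge, and a teacher who holds a model can decide whether a proposal is equivalent to it.

Register automata [15] extend finite automata to infinite alphabets. Over ordered domains, the DRAs of Benedikt, Ley and Puppis [4] have canonical forms provided they are *well-typed*, meaning that the state determines the order of the stored values. Li, Tang and Yen [16] recently gave a learning algorithm for these automata that covers both dense and non-dense domains. They also studied the problems that the teacher must solve. They proved that inclusion is PSPACE-complete and placed equivalence and memorability in PSPACE.

Many systems that one wants to learn need more than order. A sliding-window protocol adds lengths to sequence numbers and compares acknowledgements with the results. Learning tools have been extended to such sums [9,13], but increments and comparisons together yield counter machines, so equivalence is undecidable in general. The established remedy is to separate the registers that are compared from those that are computed with [10]. A sliding window violates this separation.

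In this paper we let every register serve both purposes and keep well-typedness instead. For example, it suffices that the state determine the order of the expressions with which the input is about to be compared. The difficulty is that this property is lost in the product of two automata. Neither automaton knows how its expressions compare with those of the other, and reachability in the product is undecidable.

**Contributions.** Our main result is that equivalence of well-typed DRAs with polynomial updates and polynomial interval guards is decidable over $\mathbb R$, $\mathbb Q$ and $\mathbb Z$ (Theorems 5 and 9). The proof shows that, although the automata test inequalities, their equivalence is described by equations alone. Hilbert's basis theorem then applies. With arithmetic, the answers over $\mathbb Z$ and $\mathbb Q$ can differ, and the integer case needs an additional argument about comparisons with nearby values.

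We prove that the problem is Ackermann-complete and that neither of the two conditions in our definition of well-typedness can be dropped (Theorems 9 and 10). We also derive a minimization theorem over the reals (Corollary 8).

For the automata of [4,16], which have no arithmetic, we give polynomial-time algorithms for all the teacher's tasks and for minimization (Theorem 11). The table summarizes the results for well-typed automata.

| Problem | Order only | Order and arithmetic |
|---|---|---|
| Language equivalence | PTIME | Ackermann-complete |
| Configuration equivalence, dense domain | PTIME | Ackermann-complete |
| Configuration equivalence over $\mathbb Z$ | PSPACE-complete | Ackermann-complete |
| Inclusion | PSPACE-complete [16] | undecidable |

**Related Work.** The closest decidable model is that of Chen, Lengál, Tan and Wu [10]. Its control variables can be compared and copied. Its data variables admit affine updates but cannot occur in guards. Recording the order of the control variables in the state makes the deterministic automata of that model well-typed in our sense. Vaandrager and Midya [22] prove a Myhill–Nerode theorem for arbitrary guards, but for symbolic traces, which expose the guards. Our equivalence concerns only the accepted data words.

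The use of Hilbert's basis theorem to decide equivalence is well established [5,6]. It handles polynomial programs with disequality guards [17] and polynomial automata, whose zeroness problem is Ackermann-complete [3]. These models have no order guards. Our complexity analysis follows [3] in bounding chains of ideals and in reducing from counter systems with resets. The signed intervals in our proof are the one-dimensional case of virtual polytopes [19]. The new step is Lemma 7, which eliminates the order.

For equality tests and duplicate-free registers, equivalence is in PTIME by Murawski, Ramsay and Tzevelekos [18]; see [2,14] for extensions. For ordered data, Venhoek, Moerman and Rot [23] minimize nominal automata in time polynomial in the number of orbits but exponential in the number of registers. Our polynomial-time algorithm uses the description of ordered orbits in [7,23], but avoids forming products of orbits.

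## 2 Preliminaries

The alphabet $\Sigma$ is $\mathbb R$, $\mathbb Q$ or $\mathbb Z$. The first two are called *dense*. Polynomials have coefficients in $K$, where $K=\mathbb Z$ if $\Sigma=\mathbb Z$ and $K=\mathbb Q$ otherwise. We write $[\varphi]$ for the truth value, $0$ or $1$, of $\varphi$. Two words have the same *type*, written $u\sim v$, if a strictly increasing map on the letters of $u$ sends $u$ to $v$.

All automata are deterministic and complete. For a configuration $c$, let $c\cdot a$ be its successor on the letter $a$, and let $L(c)$ be the language accepted from $c$. We write $c\approx c'$ if $L(c)=L(c')$, and $c\approx_\ell c'$ if these languages agree on words of length at most $\ell$. Then

$$c\approx_{\ell+1}c'\iff c\approx_0c'\ \text{ and }\ c\cdot a\approx_\ell c'\cdot a\ \text{ for all }a\in\Sigma. \tag{1}$$

Hence, if $\approx_\ell$ and $\approx_{\ell+1}$ coincide on a set of configurations closed under successors, both equal $\approx$ on that set. The *configuration equivalence problem* asks whether $c\approx c'$, for register values given in $K$. *Language equivalence* is the case of two initial configurations in the disjoint union of two automata.

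**Definition 1 ([4,16]).** A *DRA* has finitely many states $q$, each with a number $k_q$ of registers. Some states are final, and the initial state has no registers. A configuration is a pair $(q,v)$, where $v$ is a word of $k_q$ distinct letters. On input $a$, the state $q$ and the type of $va$ determine the next state and the positions to delete from $va$. An older copy of $a$ is always deleted. The DRA is *well-typed* if the state determines the type of the register word.

Over a dense domain, a letter of $u$ is *memorable* for a language $L$ if moving it to a nearby value, keeping the type of $u$, changes the set of accepted continuations of $u$. The word $\mathrm{mem}(u)$ lists the memorable letters in order of last occurrence. Put $u\cong u'$ if $\mathrm{mem}(u)\sim\mathrm{mem}(u')$ and

$$\mathrm{mem}(u)\,w\sim\mathrm{mem}(u')\,w'\quad\text{implies}\quad(uw\in L\iff u'w'\in L).$$

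The *canonical DRA* has the classes of $\cong$ as states and stores $\mathrm{mem}(u)$ after reading $u$. It is the unique minimal well-typed DRA for $L$ [4]. Languages of DRAs are unions of types, so language equivalence, memorability and minimization are the same problems over all three domains [16, Sect. 3].

We now add arithmetic.

**Definition 2.** An *arithmetic DRA* has registers $x=(x_1,\dots,x_k)$, a finite set $Q$ of states, a set $F\subseteq Q$ of final states, and an initial configuration in $Q\times K^k$. Each state has a list of transitions $(\gamma_j,f_j,p_j)$ for $1\le j\le d$, and a default transition $(f_0,p_0)$. Here $p_j\in Q$, $f_j\in K[x,a]^k$, and each guard $\gamma_j$ has the form

$$l(x)\lhd a\lhd' r(x),\qquad l,r\in K[x],\quad \lhd,\lhd'\in\{<,\le\},$$

where either bound may be omitted. On input $a$, a configuration $(q,v)\in Q\times\Sigma^k$ moves to $(p_j,f_j(v,a))$, where $j$ is the first index whose guard holds, or $j=0$ if there is none.

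**Definition 3.** A configuration $(q,v)$ is *proper* if, for the register values $v$:

1. every guard of $q$ is satisfied by some real number; and
2. no letter of $\Sigma$ satisfies two guards of $q$.

A configuration is *well-typed* if all configurations reachable from it, including itself, are proper. An arithmetic DRA is well-typed if its initial configuration is.

This extends Definition 1. Suppose that a state compares the input with polynomials $t_1,\dots,t_h$ in any way, and that it determines the type of $t_1(v)\cdots t_h(v)$. Its guards can then be split into the points and open intervals cut out by these values, and both conditions hold. Over $\mathbb Z$, condition 1 allows a guard to contain no integer.

In general, well-typedness is a promise about the automaton. It can be certified by an inductive invariant given by polynomial inequalities, and such a certificate can be checked in the theory of the reals. No promise is needed for *single-threshold* automata. In these, each state has one polynomial $t$ and branches on whether $a<t(x)$, $a=t(x)$ or $a>t(x)$.

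**Example 4.** A sender with a sliding window has registers $u$ (acknowledged so far), $n$ (sent so far) and $w$ (window size). Initially $u=n=0$, and the first input sets $w>0$. Each later value is preceded by a letter whose sign says whether it is a send or an acknowledgement. The three main states are

$$\textit{idle}:\ u=n,\qquad \textit{open}:\ u<n<u+w,\qquad \textit{full}:\ n=u+w.$$

In *idle* and *open*, sending a length $a$ performs $n:=n+a$. It leads to *open* if $0<a<u+w-n$, and to *full* if $a=u+w-n$. In *open* and *full*, an acknowledgement $a$ performs $u:=a$. It leads to *open* if $u<a<n$, and to *idle* if $a=n$. All other inputs lead to a rejecting sink. The displayed invariants show that this automaton is well-typed over each domain. The register $n$ is used both in sums and in guards. ∎

## 3 DRAs with Arithmetic over Dense and Non-Dense Domains

This section proves the main theorem and then draws its consequences. The integer case no longer reduces to the rational one: the guard $x<a<x+1$ can be satisfied over $\mathbb Q$ but not over $\mathbb Z$. The following statement nevertheless holds over every domain.

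**Theorem 5.** *Let $\Sigma\in\{\mathbb R,\mathbb Q,\mathbb Z\}$. Given an arithmetic DRA, one can compute a number $\ell^*$ and finite sets $P_{p,q}\subseteq K[x,y]$, for $p,q\in Q$, such that the following are equivalent for all well-typed configurations $(p,u)$ and $(q,v)$:*

1. *$(p,u)\approx(q,v)$;*
2. *$(p,u)\approx_{\ell^*}(q,v)$;*
3. *every polynomial in $P_{p,q}$ vanishes at $(u,v)$.*

In particular, the length needed to distinguish two configurations is bounded independently of their register values.

### 3.1 Deciding Equivalence

Unfolding (1) directly produces a case distinction on how the guard endpoints of two configurations interleave. The cases are described by inequalities, and descending chains of sets described by inequalities need not stabilize. To avoid this, we first replace the case distinctions by sums.

For a guard $\gamma$ of the form $l\lhd a\lhd' r$, define the *signed guard*

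$$\hat\gamma(v,a)=[\,l(v)\lhd a\,]+[\,a\lhd' r(v)\,]-1,$$

where the bracket of an omitted bound is $1$. For the default transition, put $\hat\gamma_0=1-\sum_{j\ge1}\hat\gamma_j$. Every signed guard is an integer combination of the constant $1$ and of *steps* $[a\ge t(v)]$ and $[a>t(v)]$, with $t\in K[x]$.

Define the *signed behaviour* of an arbitrary configuration by

$$\beta\big((q,v),\varepsilon\big)=[q\in F],\qquad 
\beta\big((q,v),aw\big)=\sum_{j=0}^d\hat\gamma_j(v,a)\,\beta\big((p_j,f_j(v,a)),w\big). \tag{2}$$

**Lemma 6.** *If $c$ is well-typed, then $\beta(c,w)=[w\in L(c)]$ for every word $w$.*

*Proof.* No number can violate both bounds of a nonempty real interval. So at a proper configuration, $\hat\gamma_j$ is the truth value of $\gamma_j$ for each $j\ge1$. At most one of these guards holds. Thus the transition actually taken has coefficient $1$ in (2), and all others have coefficient $0$. Its target is well-typed, and the claim follows by induction on $|w|$. ∎

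At other configurations, $\beta$ may take values outside $\{0,1\}$. We need those values because the next proof applies updates to letters that do not satisfy the corresponding guards.

An *expression* in variables $z=(z_1,\dots,z_r)$ is a finite formal sum $e=\sum_i n_i\,(q_i,\varphi_i)$, with $n_i\in\mathbb Z$, $q_i\in Q$ and $\varphi_i\in K[z]^k$. For a point $z\in\Sigma^r$, we call $e(z)$ *$\ell$-null* if

$$\sum_i n_i\,\beta\big((q_i,\varphi_i(z)),w\big)=0\qquad\text{for all }w\in\Sigma^\ell.$$

This property is preserved by sums and differences.

A subset of $\Sigma^r$ is *algebraic* if it is the common zero set of finitely many polynomials over $K$. Algebraic sets are effectively closed under finite intersections, finite unions and polynomial preimages. They are also effectively closed under universal quantification. Indeed, since $\Sigma$ is infinite, a polynomial $g(z,a)$ vanishes for all $a\in\Sigma$ exactly when its coefficients with respect to $a$ vanish at $z$.

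**Lemma 7.** *For every expression $e$ and every $\ell$, the set $\{z\in\Sigma^r: e(z)\text{ is }\ell\text{-null}\}$ is algebraic, and defining polynomials can be computed.*

*Proof.* We use induction on $\ell$, simultaneously for all expressions in any number of variables. For $\ell=0$, the set is $\Sigma^r$ or empty, according to whether $\sum_i n_i[q_i\in F]=0$.

Assume the lemma for $\ell$. For the rest of the proof, *null* means $\ell$-null. Expand $e$ by (2) and collect the steps. This gives expressions $e_0,\dots,e_m$ in the variables $(z,a)$, polynomials $s_1,\dots,s_m\in K[z]$, and relations $\rhd_i\in\{\ge,>\}$, such that $e(z)$ is $(\ell+1)$-null if and only if

$$\Phi_z(a)=e_0(z,a)+\sum_{i=1}^m[\,a\rhd_i s_i(z)\,]\;e_i(z,a)\quad\text{is null for every }a\in\Sigma. \tag{3}$$

For $I\subseteq\{0,\dots,m\}$, put $e_I=\sum_{i\in I}e_i$. By induction, we can compute polynomials defining the set of $(z,a)$ at which $e_I$ is null. Let $\delta\ge0$ bound the degrees of all these polynomials. A univariate polynomial of degree at most $\delta$ with more than $\delta$ roots is zero. Therefore:

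> $(*)$ For fixed $z$ and $I$, if $e_I(z,a)$ is null for more than $\delta$ letters $a$, then it is null for all letters $a$.

Put $N=0$ if $\Sigma$ is dense, and $N=\delta+1$ if $\Sigma=\mathbb Z$. In either case, two letters at distance greater than $N$ have more than $\delta$ letters strictly between them.

A *pattern* consists of a partition of $\{1,\dots,m\}$ into blocks, a leader $b(B)\in B$ for each block $B$, and an offset $o_i\in\{0,1,\dots,mN\}$ for each $i$. Write $s_B=s_{b(B)}$ and $B(h)=\{i\in B:h\rhd_i o_i\}$. We say that $z$ *fits* the pattern if:

- **(a)** $e_0(z,a)$ and $e_B(z,a)$ are null for every block $B$ and every $a\in\Sigma$;
- **(b)** $s_i(z)=s_B(z)+o_i$ for every block $B$ and every $i\in B$;
- **(c)** $e_{B(h)}(z,s_B(z)+h)$ is null for every block $B$ and every $h\in\{0,1,\dots,mN\}$.

These conditions say nothing about the relative positions of different blocks. By the closure properties above, they define a computable algebraic set. There are finitely many patterns, so it remains to prove that (3) holds if and only if $z$ fits some pattern.

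For a block $B$, let

$$C_B(a)=\sum_{i\in B}[\,a\rhd_i s_i(z)\,]\;e_i(z,a),$$

so that $\Phi_z(a)=e_0(z,a)+\sum_B C_B(a)$. Under (b), we have

$$C_B(s_B(z)+h)=e_{B(h)}(z,s_B(z)+h). \tag{4}$$

*Suppose that $z$ fits a pattern.* Fix a block $B$ and a letter $a$. If $a<s_B(z)$, then $C_B(a)$ is the empty sum. If $a>s_B(z)+mN$, then $C_B(a)=e_B(z,a)$, which is null by (a). Otherwise $a=s_B(z)+h$ for some $h\in\{0,1,\dots,mN\}$, because either $N=0$ or all values are integers. In that case $C_B(a)$ is null by (c) and (4). Since $e_0(z,a)$ is also null, (3) holds.

*Suppose that (3) holds.* Sort the values $s_i(z)$, and cut the list wherever two consecutive values differ by more than $N$. Let $B_1,\dots,B_t$ be the resulting blocks of indices, from left to right. In each block, choose an index of least value as the leader, and define the offsets by (b). They are integers between $0$ and $mN$. Call the interval from the least to the greatest value of a block its *span*. The spans are pairwise disjoint.

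The spans leave $t+1$ gaps, including the unbounded ones, and each gap contains more than $\delta$ letters. Number the gaps from $0$ to $t$. On gap $j$ we have $\Phi_z(a)=e_{I_j}(z,a)$, where $I_j=\{0\}\cup B_1\cup\dots\cup B_j$. By (3) and $(*)$, the expression $e_{I_j}(z,a)$ is null for all $a\in\Sigma$. Since $e_0=e_{I_0}$ and $e_{B_j}=e_{I_j}-e_{I_{j-1}}$, condition (a) follows.

If $a$ is outside the span of $B$, then $C_B(a)$ is either empty or equal to $e_B(z,a)$, so it is null. If $a$ is inside the span of $B$, then it is outside all other spans. Every other summand of $\Phi_z(a)$ is then null, and (3) shows that $C_B(a)$ is null too. Thus $C_B(a)$ is null for all $a$, and (4) gives (c). ∎

*Proof of Theorem 5.* For states $p,q$, apply Lemma 7 to the expression $(p,x)-(q,y)$ and the lengths $0,\dots,\ell$. Let $J_\ell(p,q)\subseteq\mathbb Q[x,y]$ be the ideal generated by all the resulting polynomials. By Lemma 6, well-typed configurations satisfy

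$$(p,u)\approx_\ell(q,v)\iff J_\ell(p,q)\text{ vanishes at }(u,v).$$

These ideals ascend with $\ell$. By Hilbert's basis theorem, there is a least $\ell^*$ such that $J_{\ell^*+1}(p,q)=J_{\ell^*}(p,q)$ for all $p,q$. We can find it because equality of ideals is decidable using Gröbner bases.

The relations $\approx_{\ell^*}$ and $\approx_{\ell^*+1}$ now coincide on the well-typed configurations. This set is closed under successors, so by (1) both relations equal $\approx$ on it. Take the generators of $J_{\ell^*}(p,q)$ as $P_{p,q}$. ∎

### 3.2 Canonical Automata

Over the reals, Theorem 5 lets us form the quotient by $\approx$. A set is *semialgebraic* if it is a Boolean combination of sets defined by polynomial inequalities. A *semialgebraic automaton with $d$ registers* has a semialgebraic set of configurations in $\{1,\dots,n\}\times\mathbb R^d$, an initial configuration, and a semialgebraic successor map and accepting set. It is *reduced* if its configurations are all reachable and pairwise inequivalent.

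**Corollary 8.** *Let $\mathcal A$ be a well-typed arithmetic DRA over $\mathbb R$, given together with a semialgebraic description of its reachable configurations. One can compute a reduced semialgebraic automaton for $L(\mathcal A)$. It is unique up to semialgebraic isomorphism, and no semialgebraic automaton for $L(\mathcal A)$ has fewer registers.*

This applies, for instance, to Example 4. The dimension of the quotient takes over the role played by the number of memorable letters. The proof is in Appendix A.1.

### 3.3 Complexity of Decision Problems

We use the Ackermannian complexity class $\mathbf F_\omega$ of [20].

**Theorem 9.** *Over each of $\mathbb R$, $\mathbb Q$ and $\mathbb Z$, language equivalence of well-typed arithmetic DRAs is decidable and Ackermann-complete. The same holds for equivalence of well-typed configurations. Hardness holds for single-threshold automata whose only updates are increments, decrements and resets.*

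Decidability is immediate from Theorem 5. The upper bound comes from bounding the length of the chains of ideals. For the lower bound, two runs simulate the same counter system and merge as soon as an empty counter is decremented. Details are in Appendix A.2.

It follows that reachability of a state $q$ from a well-typed configuration is decidable: make $q$ the only final state and compare with a rejecting sink. This extends the integer reachability theorem of [16] to polynomial arithmetic.

The next result, proved in Appendix A.3, shows the limits of Theorem 9.

**Theorem 10.** *Over each of the three domains, inclusion is undecidable for single-threshold automata. Moreover, if either condition of Definition 3 is omitted, emptiness, and hence equivalence, becomes undecidable. These statements hold with increments and decrements as the only updates.*

## 4 DRAs without Arithmetic

We return to Definition 1. Again we compute the relations $\approx_\ell$ without exploring the product automaton. This time they have descriptions of polynomial size.

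**Theorem 11.** *For well-typed DRAs over $\mathbb R$, $\mathbb Q$ or $\mathbb Z$, language equivalence and memorability are in PTIME, and the canonical DRA is computable in polynomial time. Over dense domains, equivalence of reachable configurations is also in PTIME. Inequivalent configurations are then distinguished by a word of length less than $\sum_q(k_q+1)$, which can be found in polynomial time.*

All these questions depend only on types, so we work over $\mathbb Q$. By density, every transition whose type extends the register type of its source can be taken. We can therefore remove unreachable states by a graph search.

Since the state determines the type of the register word, we write a reachable configuration as $(q,X)$, where $X\subseteq\mathbb Q$ has $k_q$ elements. Every such set $X$ occurs. For $M\subseteq\{1,\dots,k_q\}$, let $X[M]$ consist of the elements of $X$ whose rank in increasing order belongs to $M$. Call $X$ and $X'$ *$i$-neighbours* if their increasing enumerations differ exactly at rank $i$.

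Increasing bijections of $\mathbb Q$ act on configurations and commute with transitions. Each $\approx_\ell$ is therefore *invariant* under them. The following lemma restates the description of ordered orbits from [7,23]. Appendix B.1 gives a direct proof.

**Lemma 12.** *Let $R$ be an invariant equivalence relation on configurations. There are an equivalence relation $\equiv$ on states and sets $M_q\subseteq\{1,\dots,k_q\}$ such that*

$$(p,X)\mathrel R(q,Y)\iff p\equiv q\ \text{ and }\ X[M_p]=Y[M_q].$$

*Here $p\equiv q$ holds exactly when $R$ relates some configurations of $p$ and $q$. For any $i$-neighbours $X,X'$, we have $i\notin M_q$ exactly when $(q,X)\mathrel R(q,X')$.*

*Proof of Theorem 11.* Let there be $n$ states and at most $k$ registers. Represent $\approx_\ell$ by the data of Lemma 12. For $\ell=0$, all sets $M_q$ are empty, and $\equiv$ separates final from non-final states.

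Given this representation, we can test whether $(p,X)\approx_{\ell+1}(q,Y)$ using (1). By invariance, it suffices to try the elements of $X\cup Y$ and one letter from each gap between or beyond them. This is at most $4k+1$ letters.

At most $nk+n^2$ such tests determine the representation of $\approx_{\ell+1}$. First, one pair of $i$-neighbours decides whether $i\in M_q$. Next, if $|M_p|\ne|M_q|$, then $p\not\equiv q$. Otherwise, one pair $X,Y$ with $X[M_p]=Y[M_q]$ decides whether $p\equiv q$. Each round thus takes polynomial time.

From one round to the next, $\equiv$ can only become finer and the sets $M_q$ can only grow. The number of classes of $\equiv$ plus $\sum_q|M_q|$ lies between $1$ and $s=\sum_q(k_q+1)$, and it increases whenever the relation changes. Hence $\approx_{s-1}$ equals $\approx$. This decides configuration and language equivalence. A distinguishing word is obtained by following (1) down through the stored rounds.

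Now let $\equiv$ and $M_q$ represent $\approx$, and suppose that $u$ leads to $(p,X)$. Moving a letter of $u$ slightly leaves this configuration unchanged if the letter is not in $X$. If the letter has rank $i$ in $X$, the move replaces $X$ by an $i$-neighbour. So the memorable letters are exactly those in $X[M_p]$.

Finally, suppose that $u'$ leads to $(q,Y)$. We claim that

$$u\cong u'\iff p\equiv q\ \text{ and }\ \mathrm{mem}(u)\sim\mathrm{mem}(u').$$

Both sides require the memorable words to have the same type, so assume that they do. The definition of $\cong$ then says that $(p,\sigma X)\approx(q,Y)$ for every increasing bijection $\sigma$ sending $\mathrm{mem}(u)$ to $\mathrm{mem}(u')$. By Lemma 12, this is equivalent to $p\equiv q$.

Thus $\cong$ and $\mathrm{mem}$ are computable in polynomial time. To construct the canonical DRA, choose a representative $u$ of length less than $n$ for each class. Extend it by one letter for each of the at most $2k+1$ positions relative to $\mathrm{mem}(u)$, and compute the class and memorable word of each extension. ∎

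Consequently, every query of the learner in [16] can be answered in polynomial time from a well-typed DRA for the target.

Density is needed for the statement about configurations. Over $\mathbb Z$, the gaps between stored values can carry information that the state does not record.

**Theorem 13.** *For well-typed DRAs over $\mathbb Z$, configuration equivalence and reachability of a state from a given configuration are PSPACE-complete.*

The upper bound is of a kind familiar from gap-order constraint systems [8]. Appendix B.2 proves both bounds directly.

## 5 Conclusion and Discussion

Well-typedness was introduced to obtain canonical automata. We have shown that it also determines the difficulty of equivalence. Without arithmetic, it gives polynomial time, although inclusion is PSPACE-complete. With polynomial arithmetic, it gives decidability over both dense and non-dense domains, although inclusion is undecidable.

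These results provide an exact equivalence test for arithmetic models such as sliding windows, and canonical targets over the reals. They do not provide an efficient learner for such models, and Theorem 9 shows that an efficient teacher needs further restrictions. It would be useful to find a class that contains Example 4 and admits both. We also leave open whether Theorem 5 extends over $\mathbb R$ to division by registers, or to guards whose endpoints are algebraic functions.

## A Missing Proofs of Section 3

### A.1 Proof of Corollary 8

We use Tarski's effective quantifier elimination and three standard facts [11, Chs. 3, 4 and 6]:

- A semialgebraic equivalence relation has a semialgebraic set of representatives.
- A semialgebraic set of dimension $d$ splits into finitely many cells, each of which embeds in $\mathbb R^d$ by a coordinate projection.
- Semialgebraic maps do not increase dimension.

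The objects in the first two facts can be defined with real algebraic coefficients whenever the input can. They can then be found by enumeration, since their defining properties are first-order.

Let $C$ be the set of reachable configurations. By Theorem 5, the relation $\approx$ on $C$ is effectively semialgebraic. Let $\rho:C\to C$ send each configuration to the representative of its class. On $\rho(C)$, define successors by $(c,a)\mapsto\rho(c\cdot a)$, keep the accepting configurations, and start at the representative of the initial configuration. This is a reduced automaton for $L(\mathcal A)$. A cell decomposition presents it with $d=\dim\rho(C)$ registers.

Any two reduced automata for $L(\mathcal A)$ are isomorphic through the map that matches configurations with equal languages. Distinct residual languages of $L(\mathcal A)$ differ on a word of length at most $\ell^*$. The isomorphism is therefore first-order definable, and hence semialgebraic.

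For minimality, let $h_j:\mathbb R^j\to\rho(C)$ send a word of length $j$ to the configuration it reaches. The images of these maps cover $\rho(C)$. Countably many semialgebraic sets of dimension less than $d$ cannot cover a $d$-dimensional cell, so some $h_j$ has an image of dimension $d$.

Let $\mathcal B$ be any semialgebraic automaton for the same language, and let $g_j$ be its corresponding map. If $g_j(w)=g_j(w')$, then $h_j(w)=h_j(w')$. So $h_j$ factors through $g_j$ by a semialgebraic map. The image of $g_j$ therefore has dimension at least $d$, and $\mathcal B$ has at least $d$ registers. ∎

### A.2 Proof of Theorem 9

*Upper bound.* Let $s$ be the input size. In Lemma 7, the call for length $\ell+1$ makes $2^{m+1}$ calls for length $\ell$. The sizes of their arguments are elementary in $s$ and the size of $e$. The remaining work is elementary in the sizes of the arguments and results. Hence the polynomials for lengths up to $\ell$ are computed in time primitive recursive in $s+\ell$. In particular, their degrees are at most $g(s+\ell)$, for a fixed increasing primitive recursive function $g$.

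Fix a monomial order that refines total degree. For each $\ell<\ell^*$, choose a pair $(p,q)$ and a generator of $J_{\ell+1}(p,q)$ that is not in $J_\ell(p,q)$. Reduce it modulo a Gröbner basis of $J_\ell(p,q)$. The remainder is a nonzero element of $J_{\ell+1}(p,q)$. Its leading monomial $\mu_\ell$ has degree at most $g(s+\ell+1)$ and is not divisible by the leading monomial of any nonzero element of $J_\ell(p,q)$.

The triples $(p,q,\mu_\ell)$ thus form a *bad* sequence in $Q^2\times\mathbb N^{2k}$: no entry dominates an earlier entry with the same pair of states. Bad sequences whose entries grow at a fixed primitive recursive rate have length at most Ackermannian in $s$, $|Q|$ and $k$ [12,20]. So $\ell^*$ is at most Ackermannian in $s$. The whole computation, including the Gröbner bases, is primitive recursive in $s+\ell^*$. The problem is therefore in $\mathbf F_\omega$.

*Lower bound.* A *reset machine* is a finite program over nonnegative counters. Its instructions are increments, resets to zero, decrements that block at zero, and binary nondeterministic choices. Deciding whether it can reach its halting location from zero counters is Ackermann-hard [21].

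Given such a machine, construct an automaton whose registers are the counters. For each location $p$, it has two states $(p,+)$ and $(p,-)$.

- An increment or reset reads any letter, performs the update and keeps the sign.
- A choice branches on whether $a<0$ and keeps the sign.
- A decrement of $x_i$ from $p$ to $p'$ performs $x_i:=x_i-1$. The state $(p,+)$ moves to $(p',+)$ if $a<x_i$, and to $(p',-)$ otherwise. The state $(p,-)$ moves to $(p',+)$ if $a<0$, and to $(p',-)$ otherwise.

The halting states loop, and $(\mathit{halt},+)$ is the only final state. This is a single-threshold automaton.

Start it at the initial location with zero counters, once with each sign. On any word, the two runs always have the same location and counters. If their signs ever agree, the runs coincide from then on. This happens at any decrement of a zero counter. So a distinguishing word yields a legal halting run of the machine.

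Conversely, take a legal halting run, and use the letter $0$ at each decrement. The two signs remain $+$ and $-$, so the resulting word distinguishes the runs. The two languages therefore differ exactly when the machine can halt. ∎

### A.3 Proof of Theorem 10

We reduce from halting of a two-counter machine started with zero counters. Its instructions are increments and tests. A test takes one branch if a counter $x_i$ is zero, and otherwise decrements $x_i$ and takes the other branch.

The automaton $\mathcal A$ keeps the location in its state and the counters in its registers. An increment reads any letter. A test reads two letters. The sign of the first selects a branch, whether or not it is the correct one. The second must equal $x_i$, after which the selected branch is executed. Violations lead to a rejecting sink, and only the halting location is final.

The automaton $\mathcal B$ has the same control structure and no registers. It requires the second letter of a test to be $0$ in the zero branch and positive in the other branch.

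Both automata are single-threshold, and they accept a common word exactly when the machine halts. Exchanging the final and non-final states of $\mathcal B$ shows that inclusion is undecidable.

If condition 1 of Definition 3 is omitted, modify $\mathcal A$ as follows. On the second letter of a test, use the guard $x_i\le a\le0$ in the zero branch and $1\le a\le x_i$ in the other branch. No guards overlap, and only the correct branch can continue.

If condition 2 is omitted, use the following ordered lists instead, with the default leading to the sink:

- zero branch: reject if $a\le x_i$, and otherwise continue if $a\le1$;
- other branch: reject if $a\le0$, and otherwise continue if $a\le x_i$.

All guards are nonempty, and again only the correct branch can continue. In both modifications, the language is nonempty exactly when the machine halts. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Lemma 12

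Any unordered pair of $i$-neighbours of size $k_q$ can be mapped to any other by an increasing bijection. So, at state $q$, the relation $R$ holds either for all such pairs or for none. Let $M_q$ be the set of ranks for which it holds for none. Put $p\equiv q$ if $R$ relates some configurations of $p$ and $q$. By invariance, every configuration of $p$ is then related to one of $q$, so $\equiv$ is an equivalence relation.

*(i) If $X[M_q]=Y[M_q]$, then $(q,X)\mathrel R(q,Y)$.* Let $Z$ be the coordinatewise minimum of the increasing enumerations of $X$ and $Y$. Lower the entries of $X$ to those of $Z$, from left to right. The sequence stays strictly increasing, and only ranks outside $M_q$ change. Hence $(q,X)\mathrel R(q,Z)$, and likewise for $Y$.

*(ii) If $(p,X)\mathrel R(q,Y)$, then $X[M_p]=Y[M_q]$.* Suppose that $a\in X[M_p]\setminus Y[M_q]$. By (i), we may move an element of $Y$ if necessary, so that $a\notin Y$. Choose an increasing bijection $\sigma$ that moves $a$ and fixes the rest of $X\cup Y$. Invariance gives $(p,\sigma X)\mathrel R(q,Y)$, and hence $(p,\sigma X)\mathrel R(p,X)$. This contradicts $a\in X[M_p]$. The other inclusion is symmetric.

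*(iii) If $p\equiv q$ and $X[M_p]=Y[M_q]$, then $(p,X)\mathrel R(q,Y)$.* Choose $Y'$ with $(p,X)\mathrel R(q,Y')$. By (ii), $Y'[M_q]=Y[M_q]$. Now apply (i). ∎

### B.2 Proof of Theorem 13

*Upper bound.* Choose integers $\alpha\le\alpha'$ such that $[\alpha,\alpha']$ contains all given register values, and put

$$D=(\mathbb Z\cap[\alpha,\alpha'])\cup(\mathbb Q\setminus[\alpha,\alpha']).$$

We have $\mathbb Z\subseteq D$. Conversely, every finite subset of $D$, together with the integers in $[\alpha,\alpha']$, embeds into $\mathbb Z$ by an increasing map that fixes those integers. So both problems have the same answers over $D$ and $\mathbb Z$.

The two outer parts of $D$ are dense and have no endpoints. To simulate two configurations over $D$, it therefore suffices to record:

- their states;
- the joint order of their registers and of $\alpha,\alpha'$;
- the exact values of the registers lying in $[\alpha,\alpha']$.

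This takes polynomial space. We can guess a distinguishing word, or a word reaching the target state, one letter at a time. Savitch's theorem gives membership in PSPACE.

*Lower bound.* We simulate a deterministic Turing machine on a binary tape of $n$ cells. Cell $i$ is represented by three stored values

$$l_i=4i,\qquad m_i\in\{4i+1,\,4i+2\},\qquad r_i=4i+3.$$

The two values of $m_i$ encode the bits $0$ and $1$, respectively. The state holds the machine state and the head position.

To access cell $i$, the DRA reads a letter in $(m_i,r_i)$ or in $(l_i,m_i)$ and stores it instead of $m_i$. Any other letter leads to a rejecting sink. Exactly one of these two intervals contains an integer. So the letter reveals the bit and flips it. A second access restores the bit if the machine does not change it.

After each access, the DRA requires its $3n$ stored values as input, in increasing order. This sorts the register word again. Giving each intermediate step its own state makes the DRA well-typed, with polynomially many states. An initial phase reads $3n$ increasing values, so the configuration encoding the input tape is reachable.

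From that configuration, the final state is reachable exactly when the machine accepts. Equivalently, the configuration is inequivalent to the sink exactly when the machine accepts. Both problems are therefore PSPACE-hard. ∎
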